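# Limits of efficient search for informational cores: The role of the loss function in Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex is a subsystem that loses more information across its weakest cut than any subsystem containing it. Kitazono, Kanai and Oizumi showed that Hierarchical Partitioning for Complex search (HPC) finds all complexes efficiently when the information loss is monotone and submodular. They left open what is possible for other losses, including the causal measures of integrated information.

We prove converses to their result for stationary Gaussian systems with vector-valued elements, observed at two time points. We consider every loss that is continuous, invariant under linear changes of coordinates within each part, and consistent under the addition of independent systems. Each such loss has a defect $\alpha\in[1,\infty]$, which measures its failure of monotonicity. Given exact minimum partitions, HPC estimates the value of the strongest complex containing any two elements within a factor $\alpha$. Achieving any smaller constant factor is NP-hard. Moreover, every non-monotone loss admits exponentially many overlapping complexes.

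We then show that $\alpha=\infty$ for every nonzero loss that vanishes when the parts have no causal connections, or that is bounded by a multiple of stochastic interaction. Finally, we determine all additive losses that depend only on the equal-time covariance and are submodular. They are the mixtures of an explicit one-parameter family, and they include mutual information and Wyner's common information.

## Author summary

Cores of a network can be found quickly when interactions are measured by mutual information. One would often prefer a measure that separates causal influence from correlation, and might hope to design one for which the search remains fast. For Gaussian networks whose nodes may carry several channels, and under three basic requirements on the measure, we show that this is impossible in the worst case unless P = NP. We also identify the best accuracy attainable for each measure whose weakest cuts can be computed, and show that the existing algorithm already attains it.

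## 1 Introduction

A common way to summarize a brain network is to locate its cores, the groups of areas that are most tightly bound together. Integrated Information Theory (IIT) supplies a definition of cores that is sensitive to interactions among many elements at once [1, 2]. One evaluates the information lost across the weakest cut of each subsystem. A subsystem is a complex if every enlargement lowers this value.

Kitazono, Kanai and Oizumi [1] made this definition usable in large systems. Their algorithm, HPC, repeatedly divides a system along its weakest cut. It relies on two properties of the loss. Submodularity allows each cut to be found by Queyranne's algorithm [3, 4], and monotonicity ensures that no complex is destroyed by a division. Mutual information has both properties.

Mutual information, however, does not distinguish causal influence from correlation. Measures proposed to quantify dynamical integration include stochastic interaction [5], integrated information based on mismatched decoding [6], and geometric integrated information [7]. The authors of [1] note that their guarantee does not extend to these three measures, and ask how well HPC approximates the complexes in that case. Behind this lies a broader question: which loss functions permit an efficient search, and can a causal measure be among them?

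Earlier work mainly concerns the weakest cut of a fixed system. Queyranne's algorithm performs well empirically on some non-submodular measures [8], and Aaronson conjectured that a version of integrated information is NP-hard to approximate [9]. Recent algorithmic work assumes submodularity [10, 11]. These results do not determine which properties of a loss are necessary for the search over subsystems.

In this paper, we study this question for two-time Gaussian systems with vector-valued elements and for all losses satisfying Definition 1. Our main results are the following.

1. **Monotonicity is necessary, and the accuracy of HPC is optimal.** With exact weakest cuts, HPC approximates the value of the strongest complex containing two given elements within the monotonicity defect of the loss. Every better constant factor is NP-hard (Theorem 6). A single violation of monotonicity yields systems with exponentially many complexes (Theorem 7).
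2. **Causal losses have infinite defect.** This holds for every loss that vanishes in the absence of connections between the parts, and for every loss bounded by a multiple of stochastic interaction (Theorem 9).
3. **The additive static submodular losses can be listed.** For additive losses, Queyranne's algorithm is always exact only if the loss is submodular (Theorem 10). We give a formula for all such losses that depend only on the equal-time covariance (Theorem 12).

Several tools come from other fields. Our reduction uses a Gaussian version of secret sharing for monotone formulas [12]. The Max-Cut argument in Theorem 10 is standard in valued constraint satisfaction [13]. Operator monotonicity was connected with submodular spectral functions of principal submatrices in [14, 15]. Lewin and Sabin proved a converse for the associated relative entropies [16], which is the closest precedent for the necessity part of Theorem 12. The sufficiency part of that theorem is closely related to work on strong subadditivity and integral representations of Gaussian quantum entropies [17, 18].

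Sections 2.1–2.3 give the definitions. Section 2.4 treats monotonicity, Section 2.5 causality, and Sections 2.6 and 2.7 submodularity. Section 3 applies the theorems to particular measures, and Section 4 discusses their limitations.

## 2 Methods

### 2.1 Outline of important concepts

We first describe the three ideas used in the proofs.

**Monotonicity defect.** Observing additional variables can explain away an apparent interaction. The defect is the largest factor by which this can reduce the loss.

**Selector.** Take one example in which an interaction is explained away. We distribute its variables among many elements so that a subsystem sees the interaction without its explanation only if the subsystem encodes a solution of a Boolean formula.

**Weakly coupled probe.** To find out what submodularity requires, we couple one extra channel weakly to a system. The second-order change in the loss gives matrix inequalities, which determine the form of the loss.

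### 2.2 Information loss function

A *signal* is a pair $Z=(Z^-,Z^+)$ of centered, jointly Gaussian vectors, representing past and present. We require $\operatorname{Cov}Z^-=\operatorname{Cov}Z^+$ and a positive definite joint covariance. Equivalently, a signal is the two-time law of a stationary autoregressive model

$$Z^+=MZ^-+E,$$

where the noise $E$ is nondegenerate and independent of $Z^-$. We call $M$ the connectivity matrix. A signal is *white* if $M=0$. Linear maps act on both time points, and $AC$ denotes the concatenation of $A$ and $C$.

A *system* is a signal whose coordinates are grouped into a set $V$ of $N$ elements. An element may have several coordinates, as a brain area may have several channels. As in [1], subsystems are obtained by marginalization.

**Definition 1 (Loss function).** *A loss function assigns a number $f(A;B)=f(B;A)\ge0$ to the law of every signal divided into two parts. It vanishes if a part is empty, is not identically zero, and satisfies the following conditions.*

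- *(L1) For fixed dimensions, $f$ is continuous in the covariance.*
- *(L2) $f(GA;HB)=f(A;B)$ for invertible matrices $G,H$.*
- *(L3) If $\tilde A\tilde B$ is independent of $AB$, then $f(A\tilde A;B\tilde B)\ge f(A;B)$. Equality holds if, in addition, $\tilde A$ and $\tilde B$ are independent of each other. Empty parts are allowed.*

The loss is *additive* if $f(A\tilde A;B\tilde B)=f(A;B)+f(\tilde A;\tilde B)$ whenever $\tilde A\tilde B$ is independent of $AB$. Additivity implies (L3). The loss is *static* if it depends only on the equal-time covariance.

Mutual information $I(A^-;B^-)$ is a static additive loss. Two other additive losses are the two-time mutual information and stochastic interaction:

$$\Phi_{\rm MI}=I(A^-A^+;B^-B^+),$$

$$\Phi_{\rm SI}=H(A^+|A^-)+H(B^+|B^-)-H(A^+B^+|A^-B^-).$$

### 2.3 Minimum information partitions and complexes

For $S\subseteq V$ with $|S|\ge2$, put

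$$\varphi_S=\min_{\emptyset\ne L\subsetneq S}f(L;S\setminus L).$$

A minimizing cut is a *minimum information partition* (MIP). The set $S$ is a *complex* if $\varphi_S>0$ and $\varphi_S>\varphi_T$ for every $T\supsetneq S$.

For distinct elements $a,b$, define

$$\kappa(a,b)=\max\{\varphi_S:a,b\in S\}.$$

If this number is positive, an inclusion-maximal maximizer is a complex. Thus $\kappa(a,b)$ is the value of the strongest complex containing both elements, and is zero if there is none.

HPC divides $V$ by an MIP and continues recursively on both parts. The $N-1$ sets that it divides are its *candidates*. Let $\hat\kappa(a,b)$ be the largest $\varphi_T$ among candidates containing $a$ and $b$.

**Definition 2 (Defect).** *The defect $\alpha(f)$ is the least $\alpha\ge1$ such that*

$$f(A;B)\le\alpha f(AC;BD)$$

*for every signal $ACBD$. If there is no such number, $\alpha(f)=\infty$. The loss is monotone if $\alpha(f)=1$.*

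In all hardness statements, $f$ is fixed and the input system is given by its rational covariance matrix. We call a task NP-hard if a polynomial-time algorithm for it would yield one for satisfiability.

### 2.4 Necessity of monotonicity

#### 2.4.1 Accuracy of HPC

We begin with the quantitative form of the argument in [1].

**Proposition 3.** *Suppose $\alpha=\alpha(f)<\infty$. Every set $S$ with $|S|\ge2$ lies in a candidate $T$ with $\varphi_S\le\alpha\varphi_T$. Consequently, $\kappa/\alpha\le\hat\kappa\le\kappa$.*

*Proof.* Let $T$ be the smallest candidate containing $S$, and let $(T_{\rm L},T_{\rm R})$ be the MIP used to divide it. Both parts meet $S$, so

$$\varphi_S\le f(S\cap T_{\rm L};S\cap T_{\rm R})\le\alpha f(T_{\rm L};T_{\rm R})=\alpha\varphi_T.\qquad\square$$

When $\alpha=1$, every complex is therefore a candidate.

#### 2.4.2 Auxiliary theorems

A *sharing scheme* gives each member of a finite set of holders some linear forms in a scalar $y$ and independent standard Gaussian noises. We require the noise parts of all forms to be linearly independent. A set $L$ of holders observes $h_Ly$ plus noise with covariance $\Gamma_L\succ0$. Its signal-to-noise ratio is

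$$\operatorname{snr}(L)=h_L^\top\Gamma_L^{-1}h_L=\max_{c\ne0}\frac{(c^\top h_L)^2}{c^\top\Gamma_Lc}.\tag{1}$$

We set it to zero if $L$ holds no forms. When schemes with independent noises are combined, these ratios add.

**Lemma 4.** *Let $Q_1,\dots,Q_m$ be sets of holders, with $m\ge2$, and let $\varepsilon>0$ be rational. There is a scheme with rational coefficients and $\sum_j|Q_j|$ forms such that $\operatorname{snr}(L)\ge1/(m\varepsilon^2)$ if $L$ meets every $Q_j$, and $\operatorname{snr}(L)\le\varepsilon^2$ otherwise.*

*Proof.* Take independent standard noises $g_1,\dots,g_{m-1}$, and put $g_m=\varepsilon y-\sum_{j<m}g_j$. Give each $\ell\in Q_j$ the form $g_j+\varepsilon^2\xi_{j\ell}$, where $\xi_{j\ell}$ is a fresh standard noise.

If $L$ meets every $Q_j$, add one form for each $j$. The result is $\varepsilon y$ plus noise of variance $m\varepsilon^4$. This gives the first bound.

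Suppose that $L$ misses $Q_i$. In any combination of its forms, let $c_j$ be the total coefficient of $g_j$, so that $c_i=0$. The coefficient of $y$ is $\varepsilon c_m$. The noise variance is at least $\sum_{j<m}(c_j-c_m)^2\ge c_m^2$. Eq (1) gives the second bound. □

Consider a Boolean formula in conjunctive normal form with $n$ variables and $m\ge2$ clauses. A set of literals is *clashing* if it contains a literal and its negation. It is *satisfying* if it is not clashing and meets every clause. All other sets are *idle*. A satisfying set exists exactly when the formula is satisfiable.

**Lemma 5 (Selector).** *Fix a loss $f$, a number $\delta>0$, and a signal $ACBD$ with rational covariance and with $A,B$ nonempty. From a formula one can construct in polynomial time a system whose elements are a left and a right copy of the $2n$ literals, such that*

$$|f(L;R)-f(\pi_L;\pi_R)|\le\delta\tag{2}$$

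*for all sets $L$ of left literals and $R$ of right literals. Here $\pi_L$ and $\pi_R$ are given by the following table.*

| Type of the set | $\pi_L$ | $\pi_R$ |
|---|---|---|
| clashing | $AC$ | $BD$ |
| satisfying | $A$ | $B$ |
| idle | empty | empty |

*Proof.* For $\theta\in[0,1]$, write $A^\theta=\sqrt\theta A+\sqrt{1-\theta}\,\xi$, where $\xi$ is an independent standard white signal. Using independent noises for the four parts, define

$$F(\theta_1,\theta_2,\theta_3,\theta_4)=f(A^{\theta_1}C^{\theta_2};B^{\theta_3}D^{\theta_4}).$$

The joint covariance is positive definite throughout $[0,1]^4$. By (L1), $F$ is uniformly continuous. By (L3), its value at a corner is the loss between the parts whose parameters equal 1.

We use two schemes. The *clash scheme* combines the $n$ schemes of Lemma 4 for the lists $(\{x_i\},\{\bar x_i\})$. The *full scheme* combines the clash scheme with the scheme for the list of clauses.

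Share each coordinate of $A$ among the left literals by the full scheme, and each coordinate of $C$ by the clash scheme. Treat $B$ and $D$ likewise on the right. Use fresh noises for every coordinate and each time point. The resulting forms constitute a system with rational covariance.

Suppose that a set of holders has ratio $\sigma$ for a coordinate $y$. Whitening and rotating its observations turns them into $\sqrt\sigma\,y+\xi$ together with independent pure noises. After rescaling, the first observation is $y^\theta$ with $\theta=\sigma/(1+\sigma)$. The same transformation works at both times. By (L2) and (L3), we therefore have the exact identity

$$f(L;R)=F(\theta_1,\theta_2,\theta_3,\theta_4),$$

where the parameters are determined by the four ratios.

By Lemma 4, each parameter is within $(n+m)\varepsilon^2$ of the value 0 or 1 prescribed by the table. Take $\varepsilon=1/(k(n+m))$. Uniform continuity gives Eq (2) for a sufficiently large integer $k$ that does not depend on the formula. The dimension and all bit lengths are polynomial. □

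#### 2.4.3 Optimality of HPC

We can now show that the factor in Proposition 3 is the best possible, for each loss function separately.

**Theorem 6.** *Let $f$ be any loss function, and let $1\le r<\alpha(f)$. Given a system with vector-valued elements and two of its elements $a,b$, it is NP-hard to compute a number in $[\kappa(a,b)/r,\ \kappa(a,b)]$.*

*Proof.* Choose a signal with

$$u=f(A;B)>rv,\qquad v=f(AC;BD).$$

By (L1), we may assume that its covariance is rational. Choose $\delta>0$ with $u-\delta>r(v+\delta)$, and apply Lemma 5 to a given formula.

A *link* between two elements is an independent copy of $AB$, with its first part given to one element and its second part to the other. By (L3), any cut separating the ends of a link has loss at least $u$. Add an element $a$ linked to every left literal, and an element $b$ linked to every right literal.

A subsystem containing $a$ and $b$ has the form $S=\{a\}\cup L\cup\{b\}\cup R$. No link crosses its *central cut* $(\{a\}\cup L,\ \{b\}\cup R)$. By the equality in (L3), the loss of this cut is the quantity $f(L;R)$ in Eq (2).

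If the formula is unsatisfiable, each of $L$ and $R$ is clashing or idle. The central cut then has loss at most $v+\delta$. Hence $\kappa(a,b)\le v+\delta$.

If the formula is satisfiable, take $L$ and $R$ to be satisfying. The central cut has loss at least $u-\delta$. Every other cut of $S$ separates the ends of a link. Hence $\kappa(a,b)\ge u-\delta$.

Comparing the approximation with a fixed rational number between $v+\delta$ and $(u-\delta)/r$ decides satisfiability. □

Thus, whenever MIPs and their values can be computed in polynomial time, HPC has the optimal constant approximation ratio for $\kappa$, unless P = NP. If the defect is infinite, no constant ratio is attainable.

#### 2.4.4 The number of complexes and the strongest complex

For a monotone loss there are at most $N-1$ complexes, and any two are nested or disjoint [1]. The next theorem shows that each of these properties characterizes monotonicity. It also treats the search in which no elements are prescribed.

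**Theorem 7.** *Let $f$ be a non-monotone loss, and allow vector-valued elements.*

*(a) For every $n\ge2$, some system with $2n+2$ elements has $2^n$ complexes that pairwise overlap without being nested.*

*(b) If $f$ is additive, finding a subsystem with the largest $\varphi_S$ is NP-hard.*

*Proof.* A violation of monotonicity must occur in one of the two steps from $(A;B)$ to $(A;BD)$ to $(AC;BD)$. After renaming, and by (L1), there is therefore a signal with rational covariance and

$$u=f(A;B)>v=f(A;BD).$$

Fix $0<\delta<(u-v)/20$. Apply Lemma 5 with $C$ empty, and merge all left literals into one element $a$. Then $f(a;R)$ is within $\delta$ of $u$, $v$ or $0$, according as $R$ is satisfying, clashing or idle. Call this a *one-sided selector*.

(a) Use the formula with clauses $x_i\vee\bar x_i$, and add an element $b$ linked to every literal. For each of the $2^n$ assignments, let $S$ consist of $a$, $b$ and the true literals. As in Theorem 6, $\varphi_S\ge u-\delta>0$. Every proper superset $T$ contains a clashing set, so $\varphi_T\le v+\delta<u-\delta$. These sets $S$ are therefore complexes. They have equal size and all contain $a$.

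(b) By Håstad's theorem [19], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses. Take such a formula, with $n$ variables and $m$ clauses.

For each clause, build an independent one-sided selector for that clause written twice, using only its own variables. Merge elements bearing the same name. There are finitely many types of these selectors. By additivity, their total contribution to any cut of any subsystem is less than $W=ku$, for a suitable integer $k=O(m)$. Write $\operatorname{val}(R)$ for their contribution to $f(a;R)$.

Put $K=(2n+1)W$ and $p=4n+3$, and add elements $h_1,\dots,h_p$. Using parallel links, form the cycle $a,h_1,\dots,h_p,a$ with weight $K$ on each edge. Also join every $h_i$ to every literal with weight $W$. The construction has polynomial size.

A subsystem that avoids the cycle has $\varphi_S<W$. A subsystem containing only part of the cycle has a cycle element with at most one cycle neighbor in it. Cutting off that element shows that $\varphi_S\le K+2nW<2K$.

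Now let $S$ consist of the whole cycle and a set $R$ of literals. Cutting off $a$ gives

$$\varphi_S\le2K+\operatorname{val}(R).$$

Equality holds when $R\ne\emptyset$. Indeed, a cut that leaves the cycle intact costs at least $pW=2K+W$. A cut that splits the cycle, other than the cut isolating $a$, also splits the complete bipartite graph between the $h_i$ and $R$. It too costs at least $2K+W$.

If the formula is satisfiable, an optimal subsystem must therefore contain the cycle and have $\operatorname{val}(R)\ge m(u-\delta)$. If $R$ is satisfying in $j$ of the selectors, then

$$\operatorname{val}(R)\le ju+(m-j)v+m\delta.$$

Hence $j>9m/10$. Choose an assignment making true every literal of $R$ whose negation is not in $R$. It satisfies these $j$ clauses. Checking this assignment distinguishes the two cases. □

### 2.5 A relation between monotonicity and causality

We next show that natural requirements on a causal measure force an infinite defect. The first step is that any two-time behavior can be approximated inside a larger system whose two sides have almost no stochastic interaction.

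**Lemma 8.** *For every signal $AB$ and $\delta>0$, there is a signal $\hat AC\hat BD$ such that the covariance of $\hat A\hat B$ is within $\delta$ of that of $AB$, and $\Phi_{\rm SI}(\hat AC;\hat BD)<\delta$.*

*Proof.* Extend $AB$ to its stationary autoregressive process $(Z_t)$. Its autocovariances $\Gamma_k=\mathbb E[Z_kZ_0^\top]$ decay exponentially, and its spectral density is positive definite at every frequency.

For a large integer $p$, put $G_k=\sum_{j\in\mathbb Z}\Gamma_{k+jp}$. The block-circulant matrix $G=(G_{i-j})_{i,j\in\mathbb Z/p}$ is positive definite, because its Fourier blocks are values of the spectral density. Also $G_0\to\Gamma_0$ and $G_1\to\Gamma_1$ as $p\to\infty$. Fix $p$ so that these errors are sufficiently small.

Let $U^-=(U_0^-,\dots,U_{p-1}^-)$ have covariance $G$. Let $\Pi$ be the cyclic shift $(\Pi U)_i=U_{i+1}$, so that $\Pi G\Pi^\top=G$. For small $\gamma>0$ and independent standard noise $\xi$, define

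$$U^+=\Pi\big((I-\gamma G^{-1})^{1/2}U^-+\sqrt\gamma\,\xi\big).$$

Then $\operatorname{Cov}U^+=G$ and $\operatorname{Cov}(U^+|U^-)=\gamma I$, so $U$ is a signal.

Put the $A$-coordinates of all blocks on the left and the $B$-coordinates on the right. Let $\hat A\hat B$ be block 0. As $\gamma\to0$, its law tends to that of $(U_0^-,U_1^-)$, which gives the first assertion.

The vector $U^+-\Pi U^-$ has covariance $\gamma I+O(\gamma^2)$, and $\Pi$ preserves each side. Thus the conditional covariance of each side's present, given its own past, is at most $\gamma(1+O(\gamma))I$. Taking log-determinants gives $\Phi_{\rm SI}=O(\gamma)$. □

**Theorem 9.** *A loss function $f$ has $\alpha(f)=\infty$ if either of the following holds.*

*(i) $f(A;B)=0$ whenever the connectivity matrix of $AB$ is block diagonal with respect to the cut.*

*(ii) $f\le c\,\Phi_{\rm SI}$ for some constant $c$.*

*Proof.* Choose $Z=AB$ with $f(A;B)>0$, and let $M$ be its connectivity matrix.

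(i) Let $\tilde Z$ be an independent copy of $Z$, and put $Y=\rho Z+\sqrt{1-\rho^2}\,\tilde Z$ with $0<\rho<1$. The signal $ZY$ has connectivity matrix $M\oplus M$, so $f(Z;Y)=0$. Let $B_\rho$ be the $B$-part of $Y$. As $\rho\to1$, continuity gives $f(A;B_\rho)\to f(A;B)>0$. Since $A$ is part of $Z$ and $B_\rho$ is part of $Y$, no finite defect is possible.

(ii) In Lemma 8, let $\delta\to0$. Then $f(\hat A;\hat B)\to f(A;B)>0$, whereas $f(\hat AC;\hat BD)\to0$. □

Condition (i) is the usual requirement that a measure of causal integration should vanish without causal cross-connections [7, 20]. By Theorems 6 and 7, every loss satisfying it admits exponentially many complexes, and its $\kappa$ is NP-hard to approximate within any constant.

### 2.6 Necessity of submodularity

We turn to the other stage of the search. A loss is *submodular* if $L\mapsto f(L;V\setminus L)$ is submodular for every system. In this subsection we abbreviate this function to $f(L)$.

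Queyranne's algorithm starts from an arbitrary element. It repeatedly appends to the current set $W$ an element $x$ minimizing $f(W\cup\{x\})-f(\{x\})$. It records the cut isolating the last element, merges the last two elements, and repeats [3].

**Theorem 10.** *Let $f$ be an additive loss, and allow vector-valued elements. Queyranne's algorithm finds an MIP of every system, from every starting element, if and only if $f$ is submodular. If $f$ is not submodular, finding a weakest cut that separates two prescribed elements is NP-hard.*

*Proof.* Sufficiency is Queyranne's theorem. Suppose that two sets violate submodularity. Merge each of the four regions they determine into one element, filling an empty region with independent noise. By symmetry, the elements can be named $a,b,c,d$ so that

$$\Delta=f(b)+f(c)-f(ab)-f(ac)>0.$$

By continuity and additivity, links of any nonnegative real weight exist. Add links of weights $x,y,z$ on the pairs $ab,ac,cd$, and call the new cut function $F$. Starting from $a$, the algorithm compares the three numbers

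$$\begin{aligned}
F(ab)-F(b)&=f(ab)-f(b)+y-x,\\
F(ac)-F(c)&=f(ac)-f(c)+x-y,\\
F(ad)-F(d)&=f(ad)-f(d)+x+y.
\end{aligned}$$

Choose $x-y$ so that the first two equal $-\Delta/3$ and $-2\Delta/3$. Keeping this difference fixed, take $x,y$ large enough that the third is positive and $F(a)>F(ab)$. Finally, take $z$ so large that every cut separating $c$ from $d$ costs more than $F(ab)$.

Since also $F(b)>F(ab)$, the unique MIP is $(ab,cd)$. However, the algorithm selects $c$ second, records a single element, and merges $b$ with $d$. It misses the MIP.

For hardness, return to the original four-element system and make its covariance rational. Given a graph, introduce two terminals and one element per vertex. For each edge, place four independent copies of the system. Use both assignments of $\{b,c\}$ to the terminals and both assignments of $\{a,d\}$ to the ends of the edge.

In a cut separating the terminals, an uncut edge contributes $2(f(b)+f(c))$. A cut edge contributes $2\Delta$ less. Minimizing the loss therefore solves Max-Cut. □

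Together with Theorem 7, this shows that for additive losses both stages of the algorithm of [1] are always exact precisely when the loss is monotone and submodular.

### 2.7 Classification of static loss functions

Let $f$ be static and additive, and let $\rho_i$ be the canonical correlations between $A^-$ and $B^-$. We may evaluate $f$ on a white signal with the given equal-time covariance. By (L2), this signal can be decomposed into independent canonical pairs. Hence

$$f(A;B)=\sum_i\psi(t_i),\qquad t_i=\frac1{1-\rho_i^2},$$

where $\psi$ is continuous and nonnegative on $[1,\infty)$, and $\psi(1)=0$.

Let $\Sigma$ be the equal-time covariance of a system, and let $\Omega=\Sigma^{-1}$. Subscripts denote principal submatrices. The eigenvalues of $\Sigma_L\Omega_L$ are the numbers $t_i$ of the cut $(L,V\setminus L)$, padded with ones. Thus

$$f(L;V\setminus L)=\operatorname{tr}\psi(\Sigma_L\Omega_L),\tag{3}$$

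where the trace means the sum of $\psi$ over the eigenvalues.

A function $g$ is *operator decreasing* on $(1,\infty)$ if $I\prec X\preceq Y$ implies $g(Y)\preceq g(X)$ for Hermitian matrices of every size. It suffices to check real symmetric matrices, by doubling the dimension. We use Loewner's theorem in the following form [21, 22]. A nonnegative operator decreasing function on $(1,\infty)$ has a representation

$$g(t)=g(\infty)+\int_{(-\infty,1]}\frac{d\mu(s)}{t-s},\qquad\mu\ge0.\tag{4}$$

The measure is determined by Stieltjes inversion.

**Lemma 11.** *Let $\psi\ge0$ be smooth on $(1,\infty)$. Suppose that*

$$L\mapsto\operatorname{tr}\psi(P_LQ_L)\ \text{ is submodular whenever }P\succ Q^{-1}\succ0.\tag{5}$$

*Then $\psi'(t)=\int_{[0,1]}d\nu(s)/(t-s)$ for a finite positive measure $\nu$.*

*Proof.* **Step 1: the probe.** Take $c>1$, a real symmetric matrix $T\succ I$, and vectors $x,y$. Put

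$$P=\begin{pmatrix}c&\varepsilon x^\top\\ \varepsilon x&T\end{pmatrix},\qquad
Q=\begin{pmatrix}1&\varepsilon y^\top\\ \varepsilon y&I\end{pmatrix}.$$

For small $\varepsilon$ we have $P\succ Q^{-1}\succ0$, and

$$PQ=\begin{pmatrix}c+\varepsilon^2x^\top y&\varepsilon(x+cy)^\top\\ \varepsilon(x+Ty)&T+\varepsilon^2xy^\top\end{pmatrix}.$$

Suppose first that $T$ has distinct eigenvalues $t_k\ne c$. In its eigenbasis, put $w_k=(x_k+cy_k)(x_k+t_ky_k)$. To second order, the eigenvalues of $PQ$ are

$$t_k+\varepsilon^2\Big(x_ky_k+\frac{w_k}{t_k-c}\Big)
\quad\text{and}\quad
c+\varepsilon^2\sum_k\Big(x_ky_k-\frac{w_k}{t_k-c}\Big).$$

Define $h_c(t)=(\psi'(c)-\psi'(t))/(t-c)$, extended continuously at $t=c$. Summing over the eigenvalues gives

$$\operatorname{tr}\psi(PQ)-\operatorname{tr}\psi(T)-\psi(c)=\varepsilon^2E_T(x,y)+o(\varepsilon^2),$$

where

$$E_T(x,y)=-x^\top h_c(T)x-c\,y^\top Th_c(T)y+2x^\top\big(\psi'(T)-c\,h_c(T)\big)y.$$

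By Eq (5), the gain from adding the first coordinate to a set can only decrease as the set grows. For a leading block $T_{11}$ and the corresponding subvectors, it follows that

$$E_T(x,y)\le E_{T_{11}}(x_1,y_1)\le0.\tag{6}$$

This holds first when $T$ and $T_{11}$ have simple spectra avoiding $c$, and then in general by continuity.

**Step 2: operator inequalities.** Eq (6) gives $h_c\ge0$ for every $c$, so $\psi$ is concave. Since $\psi\ge0$, its derivative decreases to a limit $\lambda\ge0$.

For scalar $T=t$, negative semidefiniteness of $E_T$ gives $|\psi'(t)-ch_c(t)|\le\sqrt{ct}\,h_c(t)$. At $t=4c$ this yields

$$\lambda\le\psi'(4c)\le3c\,h_c(4c)=\psi'(c)-\psi'(4c).$$

Letting $c\to\infty$ shows that $\lambda=0$.

In Eq (6), set one of $x,y$ equal to zero and support the other on the leading block. Both functions $g(t)=h_c(t)$ and $g(t)=th_c(t)$ then satisfy $g(T_{11})\preceq g(T)_{11}$. Apply this to

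$$T=\tfrac12\begin{pmatrix}X+Y&X-Y\\X-Y&X+Y\end{pmatrix},\qquad X,Y\succ I.$$

We obtain $g((X+Y)/2)\preceq(g(X)+g(Y))/2$. By continuity, both functions are operator convex.

Both are also bounded on every interval $[t_0,\infty)$ with $t_0>1$. If $I\prec X\preceq Y$ and $0<\eta<1$, convexity gives

$$g(Y)\preceq(1-\eta)g(X)+\eta\,g\big(X+(Y-X)/\eta\big).$$

Letting $\eta\to0$ shows that both functions are operator decreasing. Finally, $ch_c(t)\to\psi'(t)$ as $c\to\infty$. Therefore both $\psi'(t)$ and $t\psi'(t)$ are operator decreasing.

**Step 3: the measure.** By Eq (4), $\psi'(t)=\int_{(-\infty,1]}d\nu(s)/(t-s)$. Since $t\psi'(t)$ is bounded at infinity, Fatou's lemma shows that $\nu$ is finite. Consequently,

$$t\psi'(t)=\nu((-\infty,1])+\int\frac{s\,d\nu(s)}{t-s}.$$

Eq (4) also applies to $t\psi'(t)$. By Stieltjes inversion, $s\,d\nu(s)$ is a positive measure. Hence $\nu$ has no mass on $(-\infty,0)$. □

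**Theorem 12.** *A static additive loss is submodular if and only if*

$$f(A;B)=\sum_i\int_{[0,1)}\log\left(1+\frac{\rho_i^2}{(1-s)(1-\rho_i^2)}\right)d\nu(s)\tag{7}$$

*for a nonzero finite positive measure $\nu$ with $\int\log\frac1{1-s}\,d\nu(s)<\infty$. Every such loss is monotone.*

*Proof.* The integrand in Eq (7) is $\psi_s(t_i)$, where $\psi_s(t)=\log((t-s)/(1-s))$.

*Sufficiency.* For $0\le s<1$, the matrix

$$\begin{pmatrix}\Sigma&\sqrt s\,I\\ \sqrt s\,I&\Omega\end{pmatrix}$$

is positive definite, since its Schur complement is $(1-s)\Omega$. Its principal minor on the two copies of $L$ is $\det(\Sigma_L\Omega_L-sI)$. The logarithm of this minor is submodular in $L$, by submodularity of Gaussian entropy. It differs from $\operatorname{tr}\psi_s(\Sigma_L\Omega_L)$ by a multiple of the number of coordinates in $L$. Integrating over $s$ proves submodularity.

Adding variables cannot decrease the ordered canonical correlations, and each $\psi_s$ is nonnegative and increasing. This proves monotonicity.

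*Necessity.* Given $P\succ Q^{-1}\succ0$, put $R=(P-Q^{-1})^{1/2}$ and

$$\Sigma=\begin{pmatrix}P&R\\R&I\end{pmatrix}.$$

This matrix is positive definite, and the leading block of its inverse is $Q$. Regard each coordinate as an element. Eq (3) then shows that $\psi$ satisfies Eq (5).

Condition (5) is preserved when $\psi(t)$ is replaced by $\psi(\tau t)$ with $\tau\ge1$. Average over $\tau$ with a smooth probability density supported in $(1,1+1/j)$. This gives smooth nonnegative functions $\psi^{(j)}\to\psi$ satisfying Eq (5). By Lemma 11,

$$\psi^{(j)}(t)-\psi^{(j)}(2)=\int_{[0,1]}\log\frac{t-s}{2-s}\,d\nu_j(s),\qquad t>1.$$

At $t=3$ the integrand is at least $\log(3/2)$, so the masses of the $\nu_j$ are bounded. A weakly convergent subsequence gives the same identity for $\psi$ and a finite measure $\nu$.

Now let $t\downarrow1$. Since $\psi(1)=0$, monotone convergence gives

$$\int\log\frac{2-s}{1-s}\,d\nu(s)=\psi(2)<\infty.$$

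Thus $\nu(\{1\})=0$, the integrability condition holds, and $\psi=\int\psi_s\,d\nu(s)$. The measure is nonzero because $f$ is. □

## 3 Results

### 3.1 A simple example

The difficulty in Theorem 6 is present even when every MIP is easy to find. Consider the instantaneous interaction [23]

$$\Phi_{\rm inst}(A;B)=I(A^+;B^+|A^-B^-).$$

It is additive. For a fixed system it is the mutual information between two parts of the noise $E$, so it is submodular. Queyranne's algorithm therefore finds the MIP of every subsystem with $O(N^3)$ evaluations.

Nevertheless, $\Phi_{\rm inst}\le\Phi_{\rm SI}$, so its defect is infinite by Theorem 9. Its $\kappa$ is NP-hard to approximate within any constant.

Intermediate defects also occur. The submodular loss $f_\lambda=\Phi_{\rm MI}+\lambda\Phi_{\rm inst}$ lies between the monotone losses $\Phi_{\rm MI}$ and $(1+\lambda)\Phi_{\rm MI}$. Hence $\alpha(f_\lambda)\le1+\lambda$. Since $f_\lambda/\lambda\to\Phi_{\rm inst}$ pointwise, $\alpha(f_\lambda)\to\infty$. For large $\lambda$, HPC is thus an efficient and inexact algorithm whose approximation ratio is optimal unless P = NP.

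### 3.2 An application to measures of integrated information

We now treat the three measures named in [1]. For $Z=AB$, geometric integrated information is [7]

$$\Phi_{\rm G}=\min_K H(Z^+-KZ^-)-H(Z^+|Z^-),$$

where $K$ ranges over matrices that are block diagonal with respect to the cut. The mismatched-decoding measure is [6]

$$\Phi^*=I(Z^-;Z^+)-\sup_{\beta\ge0}J(\beta),\qquad
J(\beta)=\mathbb E\log\frac{q(Z^+|Z^-)^\beta}{\int p(z)\,q(Z^+|z)^\beta\,dz},$$

where $q(z^+|z^-)=p(a^+|a^-)\,p(b^+|b^-)$.

**Corollary 13.** *For each of $\Phi_{\rm SI}$, $\Phi_{\rm G}$ and $\Phi^*$, approximating $\kappa$ within any constant factor is NP-hard on Gaussian systems with vector-valued elements.*

*Proof.* For $\Phi_{\rm SI}$, apply Theorems 9(ii) and 6.

For $\Phi_{\rm G}$, the same theorems, with condition (i), apply once we verify Definition 1. The objective is continuous and tends to infinity with $\|K\|$, locally uniformly in the covariance. This gives (L1), and shows that $\Phi_{\rm G}>0$ unless the connectivity matrix is block diagonal. Condition (L2) is immediate.

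For (L3), let $\tilde Z$ be independent of $Z$, and let $(W,\tilde W)$ be the residual of an admissible predictor for $Z\tilde Z$. Then

$$\begin{aligned}
H(W,\tilde W)&\ge H(W|\tilde Z^-)+H(\tilde W|Z^-,Z^+,\tilde Z^-)\\
&=H(Z^+-K_{11}Z^-)+H(\tilde Z^+|\tilde Z^-),
\end{aligned}$$

where the block $K_{11}$ is admissible for $Z$. This proves the inequality in (L3). If the two parts of $\tilde Z$ are independent, its own connectivity matrix is admissible, which gives equality.

The measure $\Phi^*$ need not satisfy the equality in (L3), so we check the reduction directly. The quantity $I(Z^-;Z^+)-J(\beta)$ is the expected Kullback–Leibler divergence from the true posterior to the posterior proportional to $p(z)q(Z^+|z)^\beta$. It is nonnegative, satisfies (L2), and adds over independent signals. Thus $\Phi^*$ satisfies (L2) and the inequality in (L3). Independent white noise on either side changes neither $I$ nor $J$. Taking $\beta=1$ gives $\Phi^*\le\Phi_{\rm SI}$.

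The function $J$ is concave, with $J(0)=0$. If $J(\beta_0)<0$ at some covariance, its supremum is attained in $[0,\beta_0]$ at all nearby covariances. Hence $\Phi^*$ is continuous there.

Take two channels with

$$M=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad\operatorname{Cov}E=I.$$

Each channel has a nonzero regression coefficient on its own past, so Gaussian integration gives $J(\beta)=-\beta+O(\log\beta)$. The true log-posterior contains a term in $a^+b^-$, which no mismatched log-posterior contains. Thus $\Phi^*$ is positive and continuous near this signal. The same holds after white noise is added on either side.

Apply Lemma 8 to this signal, perturb the result to rational covariance, and use it in the construction of Theorem 6. In a satisfiable instance, the properties just listed keep every cut of the satisfying subsystem above a fixed positive constant. In an unsatisfiable instance, the loss of every central cut is at most its $\Phi_{\rm SI}$, which Lemmas 8 and 5 make smaller than any prescribed positive constant. □

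### 3.3 An application to classical measures of dependence

Theorem 12 reduces submodularity to a calculation with one function of one variable. Mutual information corresponds to a point mass of weight $1/2$ at $s=0$.

Wyner's common information between Gaussian vectors is $\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$ [24]. Here

$$\psi'(t)=\frac1{2\sqrt{t(t-1)}}=\int_0^1\frac1{t-s}\,\frac{ds}{2\pi\sqrt{s(1-s)}}.$$

It therefore has the form of Eq (7). HPC with Queyranne's algorithm finds all of its complexes with $O(N^4)$ evaluations.

Every loss in Eq (7) has $t\psi'(t)\to\nu([0,1))\in(0,\infty)$ as $t\to\infty$. This excludes Pillai's trace $\sum_i\rho_i^2$ and the Hotelling–Lawley trace $\sum_i\rho_i^2/(1-\rho_i^2)$.

Finally, the Rényi divergence of order $q\in(0,2)\setminus\{1\}$ from the product of the marginals has

$$\psi(t)=\tfrac12\log t+\frac1{2(1-q)}\log\big(1-(1-q)^2(1-1/t)\big).$$

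Its derivative has a pole on the negative real axis, whereas the derivative arising from Eq (7) is analytic outside $[0,1]$. These divergences are therefore not submodular, however close $q$ is to 1.

## 4 Discussion

We have shown that, for Gaussian systems with vector-valued elements, the two conditions used in [1] cannot be dropped. Among losses satisfying Definition 1, monotonicity is equivalent to the nested structure of complexes. The amount by which it fails is exactly the approximation threshold for $\kappa$ whenever MIPs are tractable. For additive losses, submodularity is equivalent to the exactness of Queyranne's algorithm.

Theorem 9 also applies to measures that have not yet been proposed. If a loss disregards correlation between causally unconnected parts, it cannot be even approximately monotone under marginalization. A causal notion of core with an efficient worst-case search must therefore restrict the systems, treat the elements outside a subsystem differently, or give up one of our assumptions.

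Several limitations remain.

- The hardness results concern constructed systems whose elements have growing dimension. They do not predict the accuracy of HPC on typical recordings, and we have not proved them for one channel per element.
- The sharp ratio concerns the strongest complex containing two prescribed elements. For the strongest complex overall, we proved hardness of the exact search for additive losses.
- Normalized MIPs, and versions of IIT that condition on the state of the background, lie outside our setting.

Two questions are left open. The first is the complexity of the unconstrained MIP for a monotone, non-submodular loss, since Theorem 10 rules out only Queyranne's algorithm and the efficient separation of prescribed elements. The second is whether Theorem 12 extends to all monotone submodular losses that use both time points.
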